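# On the regularization of variational inequalities with analytic constraints and no constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone variational inequality problem (VIP) with convex constraints may have solutions but no Lagrange multipliers. The associated mixed complementarity problem (MCP) is then unsolvable. We show that its residuals still control the error, provided that the constraints are analytic and the operator satisfies a paramonotonicity condition. The condition holds for gradients of convex functions and for cocoercive and strictly monotone maps. For small residuals, the first-order gain obtained by violating the constraints is at most a constant times the componentwise complementarity residual. The constant depends only on the number of nonlinear constraints and their orders of vanishing. For $m$ quadratic constraints its best asymptotic value is $2^m$.

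Under the same hypotheses, asymptotically feasible Tikhonov approximations with errors $O(\varepsilon)$ are bounded, and those with errors $o(\varepsilon)$ converge to the minimum norm solution. For general monotone operators we obtain these conclusions under an additional feasibility tolerance, whose exponent is optimal in the worst case. We also treat convex semialgebraic programs with matrix inequalities and no duality gap. If the constraints are only $C^\infty$, no deterministic method that uses approximate data can guarantee a bounded sequence whose limit points are solutions.

**Keywords.** Variational inequalities, complementarity, constraint qualifications, error bounds, regularization, inexact solutions.

**AMS:** 90C33, 90C25, 90C31

## 1 Introduction

Algorithms for convex programs and variational inequalities are usually stopped when the Karush–Kuhn–Tucker (KKT) conditions hold approximately. The standard justification compares the computed pair with an exact KKT pair, whose existence is guaranteed by a constraint qualification. In this paper we ask what the test is worth when no exact pair exists.

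The variational inequality problem considered here is to find $\hat x\in\Omega$ with

$$\langle F(\hat x),x-\hat x\rangle\ge 0\quad\text{for all } x\in\Omega, \tag{1}$$

where

$$\Omega=\{x\in\mathbb R^n \mid g_i(x)\le 0,\ i=1,\dots,p\}\neq\emptyset. \tag{2}$$

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, each $g_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\|\cdot\|$ is the Euclidean norm. Bounds and linear equations are included in (2) as affine inequalities. The KKT conditions form the mixed complementarity problem

$$F(x)+g'(x)^Ty=0,\qquad 0\le y\perp -g(x)\ge 0. \tag{3}$$

For $x\in\mathbb R^n$ and $y\ge0$ we use the residuals

$$v=F(x)+g'(x)^Ty,\qquad \kappa=\sum_{i=1}^p y_i|g_i(x)|,\qquad \beta=\max\{0,g_1(x),\dots,g_p(x)\}. \tag{4}$$

Andreani, Martínez and Svaiter [1] added $\varepsilon$ times the identity to the monotone map of (3) and allowed the perturbed problems to be solved inexactly. They proved that errors $O(\varepsilon)$ give a bounded sequence whose limit points are solutions, and that errors $o(\varepsilon)$ give convergence to the minimum norm solution of the MCP. Their hypothesis is that (3) is solvable. See [9, 11, 12] for related results. Later, in the setting of optimization, the same authors showed that the residuals (4) give a sequential optimality condition that needs no constraint qualification [2]. That result concerns limits and does not estimate the error.

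The available estimates without constraint qualifications are Hölder bounds in terms of the infeasibility $\beta$. They are known for analytic systems [13], convex quadratic systems [20], convex polynomial systems [6] and linear matrix inequalities [17]. Their exponents can be exponentially small: with $m$ convex quadratic constraints, the error can be of order $\beta^{1/2^m}$. Classical rules for combining regularization with penalties couple the two parameters through such an exponent [18]. For recent work on Tikhonov schemes with two levels, see [8].

We will prove that this loss disappears when the constraints are analytic and the error is measured by $\kappa$. For example, let $F=\nabla f$, where $f$ is any differentiable convex function, and let $\hat x$ be a solution. On bounded sets, and for sufficiently small residuals,

$$-C\kappa\le f(x)-f(\hat x)\le \kappa+\|v\|\,\|x-\hat x\|. \tag{5}$$

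The right inequality is weak duality. The left one is, to our knowledge, new. No bound on $y$ is assumed. If the constraints are polynomials, $C$ depends only on their degree and on the number $m$ of nonlinear ones. For quadratics, every $C>2^m$ works. Thus the number $2^m$ moves from the exponent to the constant. The underlying estimate holds for all operators that satisfy a paramonotonicity condition, stated in Section 3.

For these operators we recover the conclusions of [1] for the primal variables, with the same orders of tolerance and no constraint qualification. The resulting stopping rule does not involve the Hölder exponent. We also show by examples that neither paramonotonicity nor analyticity can simply be dropped.

The paper has the following structure. Section 2 relates the VIP to approximate solutions of the MCP. The error bounds are proved in Section 3 and the convergence results in Section 4. Section 5 deals with matrix inequalities and with smooth constraints that are not analytic. Section 6 contains some remarks.

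## 2 Approximate reduction of VIP to MCP

The two propositions of this section are standard in substance; compare [2].

Given $\hat x\in\Omega$, put

$$D_i(x)=g_i(\hat x)-g_i(x)+\langle\nabla g_i(x),x-\hat x\rangle\ge0 .$$

Then $\langle\nabla g_i(x),x-\hat x\rangle=g_i(x)+|g_i(\hat x)|+D_i(x)$. Multiplying by $y_i\ge 0$ and adding, we get

$$\langle F(x),x-\hat x\rangle+\sum_{i=1}^p y_i\big(|g_i(\hat x)|+D_i(x)\big)\le\langle v,x-\hat x\rangle+\kappa. \tag{6}$$

The residuals of a pair $(x_k,y_k)$ will be denoted by $v_k,\kappa_k,\beta_k$.

**Proposition 1.** *If $y_k\ge0$, $x_k\to\bar x$ and $v_k,\kappa_k,\beta_k\to0$, then $\bar x$ solves the VIP.*

*Proof.* The point $\bar x$ is feasible. Taking limits in (6) gives $\langle F(\bar x),\bar x-\hat x\rangle\le0$ for every $\hat x\in\Omega$. □

For $\varepsilon,\delta>0$, let MCP$(\varepsilon,\delta)$ be the problem

$$F(x)+\varepsilon x+g'(x)^Ty=0,\qquad 0\le y\perp\delta y-g(x)\ge0. \tag{7}$$

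By [1, Theorem 2], its map is strongly monotone on $\{y\ge0\}$, so it has a unique solution. At this solution $y_i=\max\{0,g_i(x)\}/\delta$. Hence $\kappa=\langle y,g(x)\rangle=\delta\|y\|^2$ and $\beta^2\le\delta\kappa$.

**Proposition 2.** *For fixed $\varepsilon>0$, the residuals $\kappa$ and $\beta$ of the solution of (7) tend to zero as $\delta\to0$.*

*Proof.* Let $x_\varepsilon$ solve the VIP defined by $F_\varepsilon=F+\varepsilon I$ on $\Omega$. By (7) and convexity, $\langle F_\varepsilon(x),x-x_\varepsilon\rangle\le-\kappa$. So,

$$\varepsilon\|x-x_\varepsilon\|^2+\kappa\le-\langle F_\varepsilon(x_\varepsilon),x-x_\varepsilon\rangle .$$

Thus $x$ and $\kappa$ stay bounded, and $\beta\to0$. All limit points of $x$ are feasible, so the upper limit of the right-hand side is nonpositive. □

The scheme of [1] takes $\delta=\varepsilon$. Without multipliers this choice can fail, even for a gradient.

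**Example 1.** In $\mathbb R^2$, let $\psi(x)=\|x\|-x_2$, $F=\nabla(x_1+\psi^2)$ and $g(x)=x_1^4$. The origin solves the VIP. For $\delta=\varepsilon\le1$, the solution of (7) is nonzero and satisfies

$$1+2\psi x_1/\|x\|+\varepsilon x_1+4x_1^7/\varepsilon=0,\qquad \varepsilon x_2=2\psi^2/\|x\| .$$

Hence $x_2\ge0$ and $x_1^2/(2\|x\|)\le\psi\le\|x\|$. The first equation gives $|x_1|\ge\varepsilon^{1/7}/6$. The second then gives $\|x\|^4\ge x_1^4/(2\varepsilon)\to\infty$.

## 3 Error bounds without multipliers

In this section and the next, the functions $g_i$ are real analytic on $\mathbb R^n$. In statements about limits we often omit the index of the sequence.

We begin with the behavior of a convex analytic function near a minimizer. The weighted normal form used in the proof is due to Schulz [16]. We include its short derivation.

**Lemma 1.** *Let $h$ be convex and analytic on $\mathbb R^n$, with $h\ge h(0)=0$. The finite orders of vanishing at $t=0$ of the functions $t\mapsto h(tu)$, $u\in\mathbb R^n$, are bounded. Let $d\ge2$ be an integer bound for them.*

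*There exist linearly independent vectors $b_1,\dots,b_r$ (none if $h\equiv0$), integers $\nu_1,\dots,\nu_r\in[2,d]$ and a convex analytic function $H$ such that*

$$h(x)=H(z),\qquad z_l=\langle b_l,x\rangle,$$

*and the following properties hold.*

*(a) There are $R,\tau_0>0$ such that $h(x)\le\tau\le\tau_0$ implies $|z_l|\le R\tau^{1/\nu_l}$ for all $l$.*

*(b) If $\langle\nabla h(x),x\rangle-h(x)\to0$ along a sequence, then $z\to0$.*

*(c) Every sequence with $0<h(x)\to0$ has a subsequence on which the finite limits*

$$\bar z_l=\lim\frac{z_l}{h(x)^{1/\nu_l}},\qquad \sigma_l=\lim\frac{z_l\,\partial_lH(z)}{h(x)}$$

*exist. Moreover, $\sigma_l=0$ if $\bar z_l=0$, and*

$$\sum_{\nu=2}^d\Big|\sum_{l:\ \nu_l=\nu}\sigma_l\Big|\le\Lambda_d. \tag{8}$$

*Here $\Lambda_d\ge2$ depends only on $d$, and $\Lambda_2=2$.*

*Proof.* Assume that $h\not\equiv0$. By convexity, the sets

$$S_\nu=\{u\mid h(tu)=O(|t|^\nu)\text{ as }t\to0\}$$

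are subspaces. They decrease, starting from $S_2=\mathbb R^n$, so they stabilize at a subspace $S_\infty$. This proves the first assertion. By analyticity $h$ vanishes on $S_\infty$. Being convex, $h$ is then invariant under translations by $S_\infty$.

Choose a basis of $\mathbb R^n$ that contains a basis of each $S_\nu$. Let $z_1,\dots,z_r$ be the coordinates along the basis vectors outside $S_\infty$, and let $\nu_l$ be the corresponding orders of vanishing. Then $h(x)=H(z)$ and, near the origin,

$$0\le H(z)\le\frac1r\sum_l H(rz_le_l)\le \text{const}\cdot\sum_l|z_l|^{\nu_l}.$$

Put $A_\tau=\operatorname{diag}(\tau^{1/\nu_l})$ and $H_\tau(z)=H(A_\tau z)/\tau$. Give the monomial $z^\alpha$ the weight $\sum_l\alpha_l/\nu_l$. For fixed $z$, $H_\tau(z)$ stays bounded as $\tau\to0$, so the Taylor series of $H$ has no terms of weight less than one. Therefore $H_\tau$ converges, with its gradient and uniformly on bounded sets, to the sum $P$ of the terms of weight one. The polynomial $P$ is convex and nonnegative, has degree at most $d$, and satisfies $P(A_\tau z)=\tau P(z)$.

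The zero set of $P$ is convex and contains the origin. Since $P$ is a polynomial, this set is a subspace. It is invariant under $A_{1/2}$, so it is spanned by eigenvectors of that matrix. Such an eigenvector $u$ involves only coordinates of one order $\nu$, and

$$H(tu)=t^\nu P(u)+o(t^\nu)\quad\text{as } t\downarrow0.$$

By the choice of the basis, $P(u)\ne0$. Thus $P$ is positive outside the origin and, by convexity, coercive.

Take $R$ such that $P>2$ on the sphere of radius $R$. For small $\tau$ we have $H_\tau>1$ on that sphere, so the convex set $\{H_\tau\le1\}$ lies inside it. This proves (a), and shows that $H(z)>0$ for $z\neq0$.

The continuous function $\langle\nabla H(z),z\rangle-H(z)$ is nondecreasing along rays from the origin. It is positive for $z\ne0$, since otherwise $H$ would vanish on $[0,z]$. This proves (b).

For (c), take $\tau=h(x)$. By (a), a subsequence of $A_\tau^{-1}z$ converges to some $\bar z$. Then $P(\bar z)=1$ and $\sigma_l=\bar z_l\,\partial_lP(\bar z)$. Write $s_\nu=\sum_{\nu_l=\nu}\sigma_l$. For any $\xi\in[0,1]$, the polynomial

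$$t\mapsto P\big(\bar z+t(A_\xi\bar z-\bar z)\big)$$

maps $[0,1]$ into $[0,1]$. By Markov's inequality for polynomials, its derivative at $t=0$ is at most $d^2$ in absolute value. That is,

$$\Big|\sum_{\nu=2}^d s_\nu(\xi^{1/\nu}-1)\Big|\le d^2\quad\text{for all }\xi\in[0,1].$$

The functions $\xi^{1/\nu}-1$ are linearly independent, so (8) follows. If $d=2$, then $P$ is a quadratic form and $s_2=2$. □

Now fix a solution $\hat x$ of the VIP, and put $c=F(\hat x)$ and $a_i=\nabla g_i(\hat x)$. Write

$$g_i(\hat x+u)=g_i(\hat x)+\langle a_i,u\rangle+h_i(u). \tag{9}$$

Lemma 1 applies to each $h_i$. We denote the resulting objects by $H_i$, $b_{il}$, $z_{il}$ and $\nu_{il}$, and we fix a common bound $d\ge2$ for the orders. If the constraints are polynomials, $d$ can be taken as a bound for their degrees. Let $m$ be the number of constraints that are not affine, and define

$$q=d^{\min\{m,n\}}.$$

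The next lemma is a Hölder estimate of the usual kind. Its proof is a facial reduction, as in [3, 7, 20]. We need it for points $x$ that are not confined to a bounded set.

**Lemma 2.** *There is a constant $C_0$ such that, whenever $\beta$ is sufficiently small,*

$$\langle c,x-\hat x\rangle\ge-C_0\,\beta^{1/q}. \tag{10}$$

*Proof.* Translate $\hat x$ to the origin. In this proof, $i$ runs over the constraints that are active there. Let $L_i$ be the span of the vectors $b_{il}$. Starting with $W_0=\{0\}$, we construct subspaces $W_j$ such that, uniformly in $x$,

$$\langle w,x\rangle=O(\beta^{1/d^j})\quad\text{for each }w\in W_j .$$

Suppose that $\sum_i\lambda_ia_i\in W_j$ for some $\lambda\ge0$, and that $\lambda_{i_0}>0$ for an index with $L_{i_0}\not\subset W_j$. Then

$$\lambda_{i_0}h_{i_0}(x)\le\sum_i\lambda_ig_i(x)-\Big\langle\sum_i\lambda_ia_i,x\Big\rangle\le O(\beta^{1/d^j}).$$

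By Lemma 1(a), we may take $W_{j+1}=W_j+L_{i_0}$. The process stops after at most $\min\{m,n\}$ steps, at a subspace $W$.

By Motzkin's theorem of the alternative, there is $u_0\in W^\perp$ with $\langle a_i,u_0\rangle\le0$ for all $i$, the inequality being strict when $L_i\not\subset W$. If $L_i\subset W$, then $h_i$ vanishes on $W^\perp$.

Let $u\in W^\perp$ satisfy $\langle a_i,u\rangle\le0$ for all $i$. For each $s>0$, the point $t(u+su_0)$ is feasible for small $t>0$. By (1), letting $s\to0$, we obtain $\langle c,u\rangle\ge0$. Farkas' lemma now gives $-c=\sum_i\lambda_ia_i+w$ with $\lambda\ge0$ and $w\in W$. Since $\langle a_i,x\rangle\le g_i(x)\le\beta$, (10) follows. □

Unbounded multipliers may grow at several different rates. The following lemma will allow us to examine one rate at a time.

**Lemma 3.** *Let $b_1,\dots,b_N$ be fixed vectors. Consider sequences of vectors $\zeta$ and scalars $t_1,\dots,t_N$ such that $\sum_lt_lb_l\to w$ and each product $t_l\langle b_l,\zeta\rangle$ is bounded. Assume that each $\langle b_l,\zeta\rangle$ has a limit in $[-\infty,\infty]$, and let $J$ be the set of indices for which this limit is finite and nonzero. Then*

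$$\langle w,\zeta\rangle-\sum_{l\in J}t_l\langle b_l,\zeta\rangle\to0 .$$

*Proof.* For $l\in J$ the sequence $t_l$ is bounded, so it suffices to consider subsequences on which $t_l\to\bar t_l$ for all $l\in J$. If $|\langle b_l,\zeta\rangle|\to\infty$, then $t_l\to0$. Hence $w-\sum_{l\in J}\bar t_lb_l$ belongs to the span of those $b_l$ for which $\langle b_l,\zeta\rangle\to0$, because this span is closed. Its inner product with $\zeta$ therefore tends to zero. □

We say that $F$ satisfies **condition (P)** if, for every solution $\hat x$ and every sequence with $\beta_k\to0$,

$$\langle F(x_k)-F(\hat x),x_k-\hat x\rangle\to0\quad\text{implies}\quad F(x_k)\to F(\hat x).$$

Write $M(x)=\langle F(x)-F(\hat x),x-\hat x\rangle$. Condition (P) holds in each of the following cases.

- *$F=\nabla f$ with $f$ convex.* By convexity, $\langle F(x),tu\rangle\le f(\hat x+tu)-f(\hat x)+M(x)$. Take $x=x_k$, let $k\to\infty$ and then $t\downarrow0$. This gives $\limsup\langle F(x_k),u\rangle\le\langle F(\hat x),u\rangle$ for every $u$.
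- *$F$ is cocoercive.* Then $M(x)\ge\mu\|F(x)-F(\hat x)\|^2$ for some $\mu>0$.
- *$F$ is strictly monotone.* Then $M$ is positive outside $\hat x$ and nondecreasing along rays from $\hat x$, so $x_k\to\hat x$.
- *$\Omega$ is bounded and $F$ is paramonotone*, meaning that $\langle F(x)-F(x'),x-x'\rangle=0$ implies $F(x)=F(x')$. Here the set $\{\beta\le1\}$ is compact, and one passes to limit points.

We can now prove the main estimate.

**Theorem 1.** *Assume that the $g_i$ are convex and analytic, that $F$ is continuous, monotone and satisfies (P), and that $\hat x$ solves the VIP. For every $C>\Lambda_d^{\,m}$ there is $\eta>0$ such that*

$$\langle F(\hat x),x-\hat x\rangle\ge-C\sum_{i=1}^py_i|g_i(x)| \tag{11}$$

*for all $x\in\mathbb R^n$ and $y\ge0$ that satisfy*

$$\max\{\beta,\ \kappa,\ \|v\|,\ \langle v,x-\hat x\rangle\}\le\eta. \tag{12}$$

*Proof.* Translate $\hat x$ to the origin. If the statement is false, there is a sequence of pairs $(x,y)$ along which the left-hand side of (12) tends to zero and

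$$\rho:=-\langle c,x\rangle>C\kappa. \tag{13}$$

We will pass to subsequences finitely many times.

*Step 1: localization.* By Lemma 2, $\rho\to0$. By (6),

$$M(x)+\sum_iy_i\big(|g_i(0)|+D_i(x)\big)\le\langle v,x\rangle+\kappa+\rho .$$

The terms on the left are nonnegative, so each of them tends to zero. By (P), $F(x)\to c$.

We may assume that each $y_i$ has a limit in $[0,\infty]$. Convexity gives

$$\|\nabla g_i(x)\|\le D_i(x)+\max_{\|u\|=1}g_i(u)-g_i(0).$$

So $y_i\nabla g_i(x)\to0$ if $y_i\to0$. Let $I$ be the set of the other indices. Then

$$c+\sum_{i\in I}y_i\nabla g_i(x)\to0. \tag{14}$$

For $i\in I$ we have $g_i(0)=0$ and $D_i(x)\to0$. Since $D_i(x)=\langle\nabla h_i(x),x\rangle-h_i(x)$, Lemma 1(b) gives

$$h_i(x)\to0,\qquad \nabla g_i(x)=a_i+\sum_l(\partial_lH_i)\,b_{il}\to a_i\qquad(i\in I). \tag{15}$$

*Step 2: classification by rates.* Assume that all ratios $y_i/y_{i'}$, for $i,i'\in I$, have limits in $[0,\infty]$. Then $I$ splits into classes $I_1,\dots,I_{s+1}$, the last one possibly empty, and there are positive sequences $Y_1,\dots,Y_{s+1}$ such that

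$$Y_{s+1}=1,\qquad Y_{j+1}/Y_j\to0,\qquad y_i/Y_j\to\lambda_i\in(0,\infty)\quad(i\in I_j).$$

Write $I_{<j}=I_1\cup\dots\cup I_{j-1}$. By (13), we may assume that the limits

$$\gamma_j=\lim\frac1\rho\sum_{i\in I_j}y_i|g_i(x)|$$

exist, and then

$$\gamma_1+\dots+\gamma_{s+1}\le1/C. \tag{16}$$

For each $i\in I$ we may assume that $h_i(x)$ is always positive or always zero. In the first case, take the limits $\sigma_{il}$ of Lemma 1(c). In the second case all $z_{il}$ vanish, and we put $\sigma_{il}=0$.

Assume also that each $Y_jz_{il}/\rho$ has a limit in $[-\infty,\infty]$. Let $J_{ij}$ be the set of indices $l$ for which this limit is finite and nonzero. For fixed $i$, the sets $J_{ij}$ are disjoint. If $\nu_{il}=\nu_{il'}$ and both $\sigma_{il}$ and $\sigma_{il'}$ are nonzero, then $z_{il}/z_{il'}$ has a finite nonzero limit, by Lemma 1(c). So $l$ and $l'$ belong to the same set $J_{ij}$, or to none. Therefore (8) implies

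$$\sum_j\Big|\sum_{l\in J_{ij}}\sigma_{il}\Big|\le\Lambda_d. \tag{17}$$

*Step 3: balance at each rate.* We prove by induction on $j\le s$ that, along a subsequence, the limits

$$\mu_i=\lim y_ih_i(x)/\rho\qquad(i\in I_j)$$

exist and are finite. Suppose that this is known for $i\in I_{<j}$, where $1\le j\le s+1$. Define

$$e_{ij}=\mu_i\Big|\sum_{l\in J_{ij}}\sigma_{il}\Big|\quad(i\in I_{<j}),\qquad E_j=\sum_{i\in I_{<j}}e_{ij}.$$

Put $w_j=\sum_{i\in I_j}\lambda_ia_i$ if $j\le s$, and $w_{s+1}=c+\sum_{i\in I_{s+1}}\lambda_ia_i$. Dividing (14) by $Y_j$ and using (15), we obtain

$$\sum_{i\in I_{<j}}\frac{y_i}{Y_j}\Big(a_i+\sum_l(\partial_lH_i)\,b_{il}\Big)\to-w_j .$$

We apply Lemma 3 to this combination of the fixed vectors $a_i$ and $b_{il}$, with $\zeta=Y_jx/\rho$. The product that corresponds to $a_i$ is

$$y_i\langle a_i,x\rangle/\rho=y_i\big(g_i(x)-h_i(x)\big)/\rho,$$

which is bounded by (13) and the inductive hypothesis. Since $Y_j/y_i\to0$, this also shows that $\langle a_i,\zeta\rangle\to0$. The product that corresponds to $b_{il}$ is $y_iz_{il}\,\partial_lH_i/\rho$, which tends to $\mu_i\sigma_{il}$. Hence

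$$-\lim\frac{Y_j\langle w_j,x\rangle}{\rho}=\sum_{i\in I_{<j}}\mu_i\sum_{l\in J_{ij}}\sigma_{il}\le E_j. \tag{18}$$

If $j\le s$, then (9) gives

$$\sum_{i\in I_j}\lambda_ih_i(x)=\sum_{i\in I_j}\lambda_ig_i(x)-\langle w_j,x\rangle .$$

Multiply by $Y_j/\rho$ and use (18). Since $h_i\ge0$, the sequences $y_ih_i(x)/\rho$ are bounded for $i\in I_j$. Along a subsequence, their limits satisfy

$$\sum_{i\in I_j}\mu_i\le\gamma_j+E_j. \tag{19}$$

This completes the induction. For $j=s+1$, the corresponding identity is

$$\rho+\sum_{i\in I_{s+1}}\lambda_ih_i(x)=\sum_{i\in I_{s+1}}\lambda_ig_i(x)-\langle w_{s+1},x\rangle ,$$

and (18) yields

$$1\le\gamma_{s+1}+E_{s+1}. \tag{20}$$

*Step 4: summation.* For $0\le j\le s$, let $T_j$ be the sum of the numbers $e_{ij'}$ with $i\in I_{<j+1}$ and $j'>j$. Then $T_0=0$, $T_s=E_{s+1}$ and $E_j\le T_{j-1}$. By (17),

$$T_j\le T_{j-1}-E_j+\Lambda_d\sum_{i\in I_j}\mu_i .$$

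If all the constraints in $I_j$ are affine, their $\mu_i$ vanish and $T_j\le T_{j-1}$. Otherwise, by (19),

$$T_j\le T_{j-1}+(\Lambda_d-1)E_j+\Lambda_d\gamma_j\le\Lambda_d(T_{j-1}+\gamma_j).$$

The second case occurs at most $m$ times. Thus $E_{s+1}\le\Lambda_d^{\,m}(\gamma_1+\dots+\gamma_s)$. By (16) and (20), $1\le\Lambda_d^{\,m}/C$, which contradicts the choice of $C$. □

**Corollary 1.** *Under the hypotheses of Theorem 1, let $x$ and $y\ge0$ satisfy (12).*

*(a) If $F=\nabla f$, then (5) holds.*

*(b) If $F$ is strongly monotone with modulus $\mu$, then*

$$\|x-\hat x\|\le\frac{\|v\|}{\mu}+\sqrt{\frac{(C+1)\kappa}{\mu}} .$$

*In case (b), condition (12) holds whenever $\beta$, $\kappa$ and $\|v\|$ are small enough.*

*Proof.* For (a), combine

$$\langle c,x-\hat x\rangle\le f(x)-f(\hat x)\le\langle F(x),x-\hat x\rangle$$

with (6) and (11). For (b), inequality (6) gives

$$\mu\|x-\hat x\|^2\le\langle v,x-\hat x\rangle+\kappa-\langle c,x-\hat x\rangle .$$

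This bounds $x$ when $v$ and $\kappa$ are bounded, which proves the last assertion. The estimate follows by inserting (11). □

Part (b) has the same form as the bound of Mangasarian and Shiau for monotone linear complementarity problems [14], although here the complementarity problem may have no solution.

**Example 2.** Let $d$ be even, and consider in $\mathbb R^m$ the constraints

$$g_1(x)=x_1^d,\qquad g_i(x)=x_i^d-x_{i-1}\quad(i=2,\dots,m), \tag{21}$$

with $F\equiv-e_m$. The solution is $\hat x=0$. Take $x_m=t>0$ and $x_{i-1}=x_i^d$. The equation $v=0$ gives $y_mx_m^d=t/d$ and $y_{i-1}x_{i-1}^d=y_ix_i^d/d$. Therefore

$$-\langle c,x\rangle=t=\beta^{1/d^m}=d^m\kappa .$$

So the exponent in (10) is attained, and no constant smaller than $d^m$ is possible in (11). In particular, the threshold $2^m$ is sharp for quadratic constraints.

The absolute values in $\kappa$ are essential. For $d=m=2$, take $x=(2t^2,t)$ and $y=(1/(8t^3),1/(2t))$. Then $v=0$, $\langle y,g(x)\rangle=0$ and $\beta=4t^4$, while $-\langle c,x\rangle=t$.

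## 4 Convergence under primal perturbations

Let $\varepsilon_k>0$ tend to zero. For $x_k\in\mathbb R^n$ and $y_k\ge0$, define

$$r_k=F(x_k)+\varepsilon_kx_k+g'(x_k)^Ty_k,\qquad \theta_k=\max\{\|r_k\|,\kappa_k\}/\varepsilon_k .$$

We call $\{(x_k,y_k)\}$ a *sequence of inexact solutions* if

$$\{\theta_k\}\text{ is bounded and }\beta_k\to0. \tag{22}$$

By Proposition 2, any positive tolerances for $\theta_k$ and $\beta_k$ can be met by solving MCP$(\varepsilon_k,\delta)$ approximately, with $\delta$ small enough. For instance, one may start with $\delta=\varepsilon_k$ and halve $\delta$ until the solution of (7) satisfies

$$\delta\|y\|^2\le\varepsilon_k^2 . \tag{23}$$

This gives $\theta_k\to0$ and $\beta_k\to0$.

When the VIP is solvable, its solution set is closed and convex. We denote its element of minimum norm by $x_*$, and we take $d$ and $q$ as in Section 3, with $\hat x=x_*$.

**Theorem 2.** *Assume that the $g_i$ are convex and analytic, that $F$ is continuous and monotone, and that the VIP is solvable. Let $\{(x_k,y_k)\}$ be a sequence of inexact solutions.*

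*(a) Suppose that $F$ satisfies (P). Then, for every $C>\Lambda_d^{\,m}$ and all large $k$,*

$$\|x_k\|^2\le\|x_*\|^2+\theta_k^2+2(C+1)\theta_k. \tag{24}$$

*The sequence $\{x_k\}$ is bounded and its limit points solve the VIP. If $\theta_k\to0$, then $x_k\to x_*$.*

*(b) Without (P), suppose that $\beta_k=O(\varepsilon_k^{\,q})$. Then $\{x_k\}$ is bounded and its limit points solve the VIP. If $\theta_k\to0$ and $\beta_k=o(\varepsilon_k^{\,q})$, then $x_k\to x_*$.*

*Proof.* We have $v_k=r_k-\varepsilon_kx_k$. Completing squares as in [1],

$$\frac2{\varepsilon_k}\langle v_k,x_k-x_*\rangle=\|x_*\|^2-\|x_k\|^2+\frac{\|r_k\|^2}{\varepsilon_k^2}-\Big\|x_k-x_*-\frac{r_k}{\varepsilon_k}\Big\|^2. \tag{25}$$

By (6) and monotonicity,

$$\langle v_k,x_k-x_*\rangle\ge\langle F(x_*),x_k-x_*\rangle-\kappa_k. \tag{26}$$

Hence

$$\|x_k\|^2\le\|x_*\|^2+\theta_k^2+2\theta_k-\frac2{\varepsilon_k}\langle F(x_*),x_k-x_*\rangle. \tag{27}$$

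By Lemma 2, for large $k$,

$$\|x_k\|^2\le\|x_*\|^2+\theta_k^2+2\theta_k+2C_0\,\beta_k^{1/q}/\varepsilon_k. \tag{28}$$

In case (b), this proves boundedness. In both cases it shows that $\varepsilon_k\|x_k\|^2\to0$, so $v_k\to0$. Moreover, (25) gives $\limsup\langle v_k,x_k-x_*\rangle\le0$. Thus, in case (a), Theorem 1 applies for large $k$, and (24) follows from (11) and (27).

By Proposition 1, every limit point $\bar x$ is a solution. Under the additional hypotheses, (24) or (28) gives $\|\bar x\|\le\|x_*\|$, so $\bar x=x_*$. □

In part (a), the infeasibility may tend to zero arbitrarily slowly. In part (b), the choice $\beta_k\le\varepsilon_k^{\,k}$ works without knowledge of $q$. If the VIP has no solution, Proposition 1 shows that $\|x_k\|\to\infty$.

**Example 3.** Condition (P) cannot be removed from part (a). Let

$$F(x)=(-x_3,-1,x_1),\qquad g_1(x)=x_2^2-x_3,\qquad g_2(x)=x_2^4 .$$

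The operator is affine and monotone, and the origin is a solution. For $t\downarrow0$, take

$$\varepsilon=2t^3,\qquad x=(1/(2t),\,t,\,t^2),\qquad y=(1/(2t),\,0).$$

Then $r=\varepsilon(0,t,t^2)$, $\kappa=0$ and $\beta=t^4$. All three errors are $o(\varepsilon)$, but $\|x\|\to\infty$.

The condition $\beta_k=o(\varepsilon_k^{\,q})$ in part (b) is sharp. Use the constraints (21) in $\mathbb R^{m+1}$, and let

$$F(x)=(x_{m+1}-1)e_m-x_me_{m+1}.$$

Every feasible point is a solution, so $x_*=0$. Take $y=0$, $x_{m+1}=1$, $x_m=\varepsilon$ and $x_{i-1}=x_i^d$ for $2\le i\le m$. Then $r=O(\varepsilon^2)$, $\kappa=0$ and $\beta=\varepsilon^q$, but $x\to e_{m+1}$.

Theorem 1 also justifies the residuals (4) as a stopping test in the proximal point method [15].

**Corollary 2.** *Under the hypotheses of Theorem 1, let $y_k\ge0$ and*

$$r_k=F(x_k)+x_k-x_{k-1}+g'(x_k)^Ty_k .$$

*If $\sum_k(\|r_k\|+\kappa_k)<\infty$ and $\beta_k\to0$, then $\{x_k\}$ converges to a solution of the VIP.*

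*Proof.* Fix a solution $\hat x$, with constants $C$ and $\eta$ from Theorem 1. We claim that, for large $k$,

$$\langle v_k,x_k-\hat x\rangle\ge-(C+1)\kappa_k-\|v_k\|^2/4 .$$

We may assume that the left-hand side is negative. Use (26) with $\hat x$ in place of $x_*$. The claim then follows from Theorem 1 if $\|v_k\|\le\eta$, and from Lemma 2 if $\|v_k\|>\eta$.

Since $x_k+v_k=x_{k-1}+r_k$, we deduce that

$$\|x_k-\hat x\|^2+\tfrac12\|v_k\|^2\le\big(\|x_{k-1}-\hat x\|+\|r_k\|\big)^2+2(C+1)\kappa_k .$$

The errors are summable, so $\|x_k-\hat x\|$ converges and $v_k\to0$. By Proposition 1, some limit point is a solution. Taking it as $\hat x$ completes the proof. □

## 5 Constraints that are not analytic

We first consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\preceq0, \tag{29}$$

where $G(x)$ is a symmetric $p\times p$ matrix. We assume that $f$ and $G$ are continuously differentiable and semialgebraic on $\mathbb R^n$, that $f$ is convex, and that $\langle Y,G(\cdot)\rangle$ is convex for every $Y\succeq0$. Linear semidefinite programs are a particular case. For $Y\succeq0$, the residuals are now

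$$v=\nabla f(x)+G'(x)^*Y,\qquad\kappa=\|YG(x)\|_F,\qquad\beta=\max\{0,\lambda_{\max}(G(x))\}.$$

As before, $r=v+\varepsilon x$ and $\theta=\max\{\|r\|,\kappa\}/\varepsilon$, and inexact solutions are defined by (22). Note that $|\langle Y,G(x)\rangle|\le\sqrt p\,\kappa$.

We use two standard facts [4, 10]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, a semialgebraic function $\varphi(t)$ is continuously differentiable and monotone for small $t>0$. Unless it vanishes identically there, $\varphi(t)\sim at^\alpha$ and $t\varphi'(t)/\varphi(t)\to\alpha$, for some $a\ne0$ and some rational $\alpha$. The argument below is modeled on the proof by curves of the Bochnak–Łojasiewicz inequality [5].

**Theorem 3.** *Assume that (29) is solvable, with optimal value $f_*$ and minimum norm solution $x_*$.*

*(a) For every $R>0$ there are $C,\eta>0$ such that*

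$$|f(x)-f_*|\le C(\|v\|+\kappa)\quad\text{whenever }\|x\|\le R,\ \beta\le\eta,\ Y\succeq0 .$$

*(b) Suppose that there is no duality gap, in the sense that $\liminf f(x_k)\ge f_*$ whenever $\beta_k\to0$. Then, for every sequence of inexact solutions, $\{x_k\}$ is bounded and its limit points solve (29). If $\theta_k\to0$, then $x_k\to x_*$.*

*Proof.* Consider a semialgebraic curve $(x(t),Y(t))$. Select a semialgebraic spectral decomposition $G(x(t))=U\operatorname{diag}(\lambda_i)U^T$. Let $\Delta$ be the diagonal matrix with entries $t\dot\lambda_i/\lambda_i$, taken as zero if $\lambda_i$ vanishes identically for small $t$. The matrix

$$B=t\dot UU^T+\tfrac12U\Delta U^T$$

is bounded as $t\downarrow0$, and $t\dot G=BG+GB^T$. Therefore

$$t\langle Y,\dot G\rangle=O(\kappa),\qquad t\dot x=O(\|x\|). \tag{30}$$

(a) Convexity of the Lagrangian gives

$$f(x)-f_*\le\sqrt p\,\kappa+\|v\|\,\|x-x_*\|.$$

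If the lower bound fails, there is a semialgebraic curve with $Y\succeq 0$, $\|x\|\le R$, $\beta\le t$ and

$$\|v\|+\kappa<t\,(f_*-f(x)).$$

The point $x(t)$ converges to a feasible point, so the positive function $f_*-f(x(t))$ tends to zero. Hence $|t\dot f|/(f_*-f)$ has a positive limit. On the other hand, by (30),

$$t\dot f=\langle v,t\dot x\rangle-t\langle Y,\dot G\rangle=O(\|v\|+\kappa)=o(f_*-f).$$

This is a contradiction.

(b) Put $\phi=f(x)+\varepsilon\|x\|^2/2$. The regularized Lagrangian is strongly convex with modulus $\varepsilon$, and its gradient at $x$ is $r$. Comparing its values at $x$ and $x_*$, we get

$$\phi\le f_*+\varepsilon\big(\|x_*\|^2/2+\sqrt p\,\theta+\theta^2/2\big). \tag{31}$$

So every limit point of $\{x_k\}$ is a solution.

Suppose that one of the other two conclusions fails. Then there is a semialgebraic curve $(\varepsilon,x,Y)$, with $\varepsilon>0$, $\varepsilon\to0$, $Y\succeq0$ and $\beta\to0$, that has one of the following properties:

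- $\theta$ is bounded and $\|x\|\to\infty$;
- $\theta\to0$ and $\|x\|\ge\|x_*\|+\tau$ for a fixed $\tau>0$.

We may take $\varepsilon$ as the parameter of this curve. By (30),

$$\dot\phi=\|x\|^2/2+\langle r,\dot x\rangle-\langle Y,\dot G\rangle=\|x\|^2/2+O\big(\theta(1+\|x\|)\big).$$

By (31) and the absence of a duality gap, $\phi\to f_*$. The mean value theorem and (31) then give

$$\liminf_{\varepsilon\downarrow0}\dot\phi\le\|x_*\|^2/2+\limsup_{\varepsilon\downarrow0}\big(\sqrt p\,\theta+\theta^2/2\big).$$

This contradicts each of the two properties. □

For constraints that are merely smooth, the difficulty cannot be avoided by choosing another stopping rule or another algorithm.

Let $\|g\|_N$ be the largest absolute value of the partial derivatives of $g$ of orders $0,\dots,N$ on the ball of radius $N$. By a *method* we mean a deterministic rule of the following kind. At stage $k$, using the previous answers, it chooses an integer $N_k$ and a precision $\tau_k>0$. It receives a smooth convex function $\tilde g_k$ with $\|\tilde g_k-g\|_{N_k}\le\tau_k$, and then returns a point $x_k$. No limit is placed on its computations. The proof below uses a diagonal argument of a type familiar from the theory of regularizability [19].

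**Theorem 4.** *Let $n=2$, $p=1$ and $F\equiv(0,1)$. No method has the following property: for every convex $g\in C^\infty(\mathbb R^2)$ for which the VIP is solvable, and for all admissible answers, $\{x_k\}$ is bounded and its limit points are solutions.*

*Proof.* Suppose that such a method exists. Let $\chi$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Define

$$\varphi_i(x)=\chi(-x_1/i^2-x_2)+\chi(-1/i-x_2),\qquad g^j=\sum_{i=1}^j\omega_i\varphi_i ,$$

with positive weights $\omega_i$ to be chosen. Whatever the weights, the solution set for the constraint $g^j\le0$ is $[j,\infty)\times\{-1/j\}$.

We choose the weights and stages $0=k_0<k_1<\cdots$ recursively. Suppose that, for each $i<j$, the answer at the stages $k_{i-1}<k\le k_i$ was $g^i$. Take $\omega_j>0$ so small that

$$\|\omega_j\varphi_j\|_j\le2^{-j},\qquad\|\omega_j\varphi_j\|_{N_k}\le2^{-j}\tau_k\quad(k\le k_{j-1}).$$

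Answering $g^j$ at all later stages would give an admissible run for $g^j$. Hence, in that run, $\|x_{k_j}\|\ge j-1$ for some $k_j>k_{j-1}$. We keep these answers up to stage $k_j$.

The function $g=\sum_{i\ge1}\omega_i\varphi_i$ is convex and $C^\infty$, and all the answers given are admissible for it. Its feasible set is $\{x\mid x_2\ge\max\{0,-x_1\}\}$, so the origin is a solution. But the sequence generated is unbounded. □

## 6 Final remarks

Growth of the multiplier estimates is often taken as a sign that a KKT stopping test has become unreliable. Under the hypotheses of Theorem 1, this growth is what makes the test work. The constraint values $g_i(x)$ may be exponentially small powers of the error, but the products $y_ig_i(x)$ restore the right scale. For this reason the perturbation of the multipliers should be controlled by a test such as (23), rather than set equal to the perturbation of the primal variables.

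The estimates are asymptotic. For polynomial constraints, the constant in Theorem 1 does not depend on the coefficients, but the threshold $\eta$ depends on the problem and our proof does not compute it. The constants in Theorem 3 also depend on the problem. Two questions remain open. The first is whether $\Lambda_d^{\,m}$ can be replaced by the lower bound $d^m$ of Example 2 when $d>2$. The second is whether Theorem 1 extends to linear matrix inequalities, for operators that are neither gradients nor semialgebraic.
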